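# Expansions without smoothness conditions for the permutation distribution of matrix correlation statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix correlation statistic, or more generally a doubly indexed permutation statistic, is the sum of a linear and a quadratic part. Barbour and Chen bounded the Kolmogorov distance of its null distribution from the normal by a multiple of $\delta_1+\delta_2$, where $\delta_1$ is the Lyapounov ratio of the linear part and $\delta_2$ is the ratio of the quadratic to the linear standard deviation. We show that, for every $r$, the distribution is within $C_r(L+\lambda^r)$ of that of an explicit Gaussian quadratic polynomial, and of an explicit series in the derivatives of the normal distribution function. Here $L\le C(\delta_1+\delta_2^2)$ is a truncated Lyapounov ratio, never of smaller order than $n^{-1/2}$, and $\lambda\le\delta_2$ is a normalized operator norm. The bound is informative when $L$ and $\lambda$ are small. It needs no smoothness or boundedness condition, and the linear part may vanish. In particular, one correction term reduces $\delta_2$ to $\delta_2^2$, and the order of the error in the uncorrected normal approximation is determined up to $O(L)$. The proof combines random switchings with an extrapolation argument.

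## 1. Introduction

Suppose that two sets of measurements are made on $n\ge4$ individuals, and that $a_{ij}$ and $b_{ij}$ record how alike $i$ and $j$ are according to each. Tests of association in the tradition of Daniels (1944) and Mantel (1967) refer the correlation between the matrices $a$ and $b$ to the distribution of

$$X:=\sum\nolimits'_{i,j}a_{ij}b_{\pi(i)\pi(j)},\tag{1.1}$$

where $\pi$ is a uniform random permutation of $\{1,\dots,n\}$ and the prime restricts the sum to $i\ne j$. More generally, for any real array $\Xi$, one can consider

$$X:=\sum_{i,j}\Xi(i,j;\pi(i),\pi(j)).\tag{1.2}$$

By Barbour & Chen (2005, (3.2)–(3.5)), after symmetrizing their quadratic array, we can write

$$X-\mathbb EX=V+\Delta=\sum_iV_i+\sum_i\Delta_i,\qquad V_i:=c(i,\pi(i)),\quad \Delta_i:=\sum_jK(i,j;\pi(i),\pi(j)),\tag{1.3}$$

where the arrays $c$ and $K$ satisfy the following condition.

**(A)** The sum of $c$ or of $K$ over any one of its indices is zero; $K(i,j;l,m)=K(j,i;m,l)$; and $K(i,j;l,m)=0$ if $i=j$ or $l=m$.

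When $c\neq0$, set

$$\sigma^2:=\mathrm{Var}\,V,\qquad \delta_1:=\sigma^{-3}n^{-1}\sum_{i,l}|c(i,l)|^3,\qquad \delta_2^2:=\sigma^{-2}\,\mathrm{Var}\,\Delta .$$

Bolthausen (1984) showed that the error in the normal approximation to $V$ is $O(\delta_1)$. For (1.1), Barbour & Eagleson (1986) obtained the order $\delta_1+\delta_2$ in the bounded Wasserstein metric. They also treated dominant quadratic parts, for which the limit may be normal or a quadratic form in normal variables. The Kolmogorov distance $d_K$ was studied by Zhao *et al.* (1997). Barbour & Chen (2005, Theorems 2.4 and 3.3) sharpened their estimate to

$$\sup_z|\mathbb P[X-\mathbb EX\le\sigma z]-\Phi(z)|\le C(\delta_1+\delta_2).\tag{1.4}$$

Fang & Röllin (2015) subsequently gave multivariate bounds for a class of these statistics. Liu, Shao & Xu (2026) proved a Cramér type theorem that allows $V=0$, assuming uniform bounds on the entries of the arrays and on certain sums of them.

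The error bounds just described all concern approximation by a normal law. For that purpose $\delta_2$ cannot in general be improved, since the quadratic part can create skewness of this order. Classical Edgeworth expansions account for skewness, but they require smoothness even when $\Delta=0$ (Schneller 1989), and statistics derived from graphs are lattice valued. Our aim is to account for the quadratic part to any order, without such conditions.

We regard $c$ as a vector and $K$ as a symmetric matrix, both indexed by the pairs $(i,l)$. Write $|\cdot|$ for the Euclidean norm of a vector, matrix or array, and $\|\cdot\|$ for the operator norm. For non-constant $X$, define

$$\tau^2:=\frac{|c|^2}{n}+\frac{2|K|^2}{n^2},\qquad W:=\frac{X-\mathbb EX}{\tau},\qquad u:=\frac{c}{\tau\sqrt n},\qquad M:=\frac K{\tau n}.$$

We shall see that $\mathrm{Var}\,W=1+O(n^{-1})$. With $Z$ standard normal in $\mathbb R^{n^2}$ and $\psi(y):=|y|^3/(1+|y|)$, put

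$$Q:=\langle u,Z\rangle+\langle Z,MZ\rangle,\qquad \lambda:=\|M\|,\qquad L:=\sum_i\mathbb E\{\psi(V_i/\tau)+\psi(\Delta_i/\tau)\}.\tag{1.5}$$

Then $Q$ has mean 0 and variance 1, and its cumulants are

$$\kappa_j=2^{j-1}(j-1)!\,\mathrm{tr}\,M^j+2^{j-3}j!\,\langle u,M^{j-2}u\rangle,\qquad j\ge2.\tag{1.6}$$

Our main result, Theorem 3.4, is that for all arrays and every integer $r\ge1$,

$$d_K(W,Q)\le C_r(L+\lambda^r).\tag{1.7}$$

The quantity $L$ is at most of order $\delta_1+\delta_2^2$, and $\lambda\le\delta_2$. Both can be small when $\delta_2$ is large or infinite. Theorem 3.5 replaces $Q$ by an explicit expansion, and gives

$$\sup_z|\mathbb P[X-\mathbb EX\le\sigma z]-\Phi(z)+\gamma\Phi'''(z)|\le C(\delta_1+\delta_2^2),\qquad \gamma:=\frac{\langle c,Kc\rangle}{n^2\sigma^3}.\tag{1.8}$$

Since $|\gamma|\le\delta_2$, this contains (1.4), apart from the value of the constant. Theorem 3.5 also shows that

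$$d_K(W,\Phi)+L\ \asymp\ |\kappa_3|+\kappa_4+L,\tag{1.9}$$

with universal implied constants. Hence, whenever $|\kappa_3|+\kappa_4\gg L$, no bound for normal approximation can be of smaller order than $|\kappa_3|+\kappa_4$. If also $\lambda\to0$, then (1.7) achieves a smaller order.

These statements have precedents for independent variables. For $U$-statistics, (1.8) corresponds to the adjusted normal approximation of Alberink & Bentkus (2001), extended to higher degrees by Bentkus, Jing & Zhou (2009) and Jing *et al.* (2026). Comparison with Gaussian polynomials goes back to Rotar' (1979); see also Götze & Tikhomirov (1999), Mossel, O'Donnell & Oleszkiewicz (2010) and, for degenerate $U$-statistics with a fixed kernel, Liu *et al.* (2026). The order $|\kappa_3|+\kappa_4$ is that found by Nourdin & Peccati (2015) in a fixed Wiener chaos.

For the proof, we pair the individuals and switch each pair at random, a device used for random subsets by Kwan, Sudakov & Tran (2019), among others. This makes $W$ conditionally a quadratic polynomial in independent signs. We bound its characteristic function by exposing all but a small set of variables, as in van Zwet (1984), and expanding the nonlinear remainder, as in Berkowitz (2018). The main new step is Lemma 2.3. It uses Richardson's extrapolation to recover the distribution function of such a polynomial from finitely many copies, each smoothed at a *fixed* scale. An exchangeable pair estimate for smooth test functions then suffices, with no loss of a power or of a logarithm.

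**Example:** Let $a_{ij}$ and $b_{ij}$ indicate that $i$ and $j$ share a cluster, in two clusterings that are nearly balanced. Suppose that each has $k/2$ clusters of size $n(1+\theta)/k$ and $k/2$ of size $n(1-\theta)/k$, where $\theta\asymp n^{-\alpha}$ for a fixed $0<\alpha<1/4$, and $2\le k\le\theta^2\sqrt n$. The bound (1.4) is then of order $kn^{2\alpha-1/2}$. We show in Section 4 that the error in the normal approximation has exact order $n^{2\alpha-1/2}$, while (1.7) gives $O(n^{-1/2})$ for every such $\alpha$ and $k$. For $k=2$, no continuous approximation has an error of smaller order.

**Remark:** Our constants are not explicit, and our bounds are never of smaller order than $n^{-1/2}$. They say nothing when $\lambda$ is bounded away from zero. The last remark of Section 4 shows that the term in $\lambda$ cannot simply be deleted from (1.7).

## 2. Quadratic polynomials in random signs

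Throughout, $C$ denotes a positive constant, not always the same, that depends at most on the integer parameters of the statement being proved. A *sign* is a random variable uniform on $\{-1,1\}$. We use three standard tools.

First, $\psi(y)$ is a convex increasing function of $y^2$, and lies between $\frac12\min(y^2,|y|^3)$ and $\min(y^2,|y|^3)$. It is thus convex, and

$$\psi(ty)\le\max(t^2,|t|^3)\psi(y),\qquad \psi(y+y')\le4\psi(y)+4\psi(y'),\qquad \psi(\|Y\|_2)\le\mathbb E\psi(Y).\tag{2.1}$$

Second, let $Y$ be a polynomial of degree at most $d$ in independent signs and centred normal variables. Hypercontractivity gives $\|Y\|_p\le C(d,p)\|Y\|_1$ for all $p<\infty$ (O'Donnell 2014, Chapters 9 and 11). In particular,

$$\mathbb E\psi(Y)\le C(d)\,\psi(\|Y\|_2).\tag{2.2}$$

Third, let $F$ be a distribution function, and let $F_1$ be that of a finite signed measure of total mass 1. Esseen's inequality (Petrov 1975, Chapter V) states, in terms of their Fourier–Stieltjes transforms, that for $T>0$,

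$$\sup_z|F(z)-F_1(z)|\le C\int_{-T}^T|\hat F(t)-\hat F_1(t)|\frac{dt}{|t|}+\frac CT\sup_z|F_1'(z)|.\tag{2.3}$$

Now let $B$ be a symmetric $N\times N$ matrix with zero diagonal, and consider

$$S(x):=\langle w,x\rangle+\langle x,Bx\rangle,\qquad x\in\mathbb R^N.\tag{2.4}$$

Its partial derivative $g_k(x):=w_k+2(Bx)_k$ does not depend on $x_k$. Set

$$v:=|w|^2+2|B|^2,\qquad I_k:=w_k^2+4\sum_lB_{kl}^2,\qquad \beta:=\|B\|,\qquad \ell:=\sum_k\psi(I_k^{1/2}).$$

Let $\epsilon$ be a vector of independent signs and $Z$ a standard normal vector. If the coordinates of $x$ are independent, and each is a sign or standard normal, then $\mathbb ES^2=v$, $\mathbb Eg_k^2=I_k$ and $\mathbb Eg_k^4\le3I_k^2$. Also $v\le\sum_kI_k\le2v$.

Write $\phi$ and $\phi^*$ for the characteristic functions of $S(\epsilon)$ and $S(Z)$. Diagonalizing $B$ shows that the cumulants of $S(Z)$ are given by (1.6), with $(w,B)$ in place of $(u,M)$. The $j$th is therefore at most $\frac12j!(2\beta)^{j-2}v$ in modulus. If $\beta_k$ are the eigenvalues of $B$, and $\hat w_k$ the coordinates of $w$ in an orthonormal eigenbasis, then

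$$\Lambda(t):=-\log|\phi^*(t)|=\sum_k\Big\{\frac14\log(1+4t^2\beta_k^2)+\frac{t^2\hat w_k^2}{2(1+4t^2\beta_k^2)}\Big\}.\tag{2.5}$$

Since $y/(1+y)\le\log(1+y)\le y$, it follows that

$$\frac{vt^2}{2(1+4t^2\beta^2)}\le\Lambda(t)\le\frac{vt^2}2.\tag{2.6}$$

Fix $s>0$ with $1/20\le s^2\le1$, and define

$$\eta:=\min\{1,\ \beta+|v-s^2|\},\qquad \chi(t):=\phi^*(t)e^{s^2t^2/2},\qquad \omega^*:=\sum_{t=1,2}|\phi^*(t)-e^{-s^2t^2/2}|.$$

Let $\chi_J$ be the Taylor polynomial of $\chi$ at 0 of degree $J-1$.

**Lemma 2.1:** *We have*

(i) $|\phi(t)-\phi^*(t)|\le C(t^2+|t|^3)\ell$ *for all real* $t$;

(ii) $\eta^4\le C\omega^*$ *and* $\omega^*\le C\eta^{1/3}$;

(iii) *if $\eta\le1/64$, then for every integer $p\ge1$,*

$$\int_{|t|\le\eta^{-p}}|\chi(t)-\chi_{3p}(t)|\,e^{-s^2t^2/2}\,\frac{dt}{|t|}\le C\eta^p .$$

**Proof:** For (i), replace the signs by normal variables one at a time. At step $k$, write $S=S_0+x_kg_k$, where $S_0$ and $g_k$ do not involve $x_k$. The two laws of $x_k$ have the same first two moments, so the error is bounded by the sum of the two values of $C\,\mathbb E\psi(tx_kg_k)$. Now apply (2.1) and (2.2).

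If $\eta=0$, then $\chi=1$ and the remaining claims are trivial. Suppose that $0<\eta\le1/64$, so that $1/30\le v\le2$. On the complex disc $|t|\le\eta^{-1/3}$, the cumulant bounds give

$$|\log\chi(t)|\le\tfrac12\eta|t|^2+\sum_{j\ge3}(2\eta)^{j-2}|t|^j\le C.$$

By Cauchy's estimates, the Taylor coefficients of $\chi$ are bounded, and

$$|\chi(t)-\chi_J(t)|\le C(\eta^{1/3}|t|)^J\qquad\text{for }|t|\le t_0:=\tfrac12\eta^{-1/3}.$$

Taking $J=1$ proves the second part of (ii), which is trivial for $\eta>1/64$. Taking $J=3p$ bounds the part of the integral in (iii) over $|t|\le t_0$. For $|t|\ge t_0$, (2.6) gives $|\phi^*(t)|\le e^{-t_0^2/120}$, which contributes at most $Ce^{-t_0^2/120}\log(1/\eta)\le C\eta^p$. The contribution from $\chi_{3p}(t)e^{-s^2t^2/2}$ in this range is also at most $C\eta^p$.

For the first part of (ii), we may assume that $\omega^*$ is small. Then $|\Lambda(t)-s^2t^2/2|\le C\omega^*$ for $t=1,2$. In $4\Lambda(1)-\Lambda(2)$, the terms containing $\hat w_k$ make a non-negative contribution. Using $(1+y)^4\ge1+4y+6y^2$ with $y=4\beta_k^2$, we obtain

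$$C\omega^*\ge4\Lambda(1)-\Lambda(2)\ge\frac14\sum_k\log\frac{(1+4\beta_k^2)^4}{1+16\beta_k^2}\ge C^{-1}\min(1,\beta^4).$$

Thus $\beta^4\le C\omega^*$. Then (2.6) at $t=1$ gives $|v-s^2|\le C(\omega^*+\beta^2)$, and (ii) follows. ∎

The next lemma provides the decay needed at high frequencies.

**Lemma 2.2:** *Let $m,p\ge1$ be integers, and suppose that*

$$1/50\le v\le2,\qquad \sum_kI_k^{3/2}\le\delta,\qquad \beta^p\le\delta.$$

*Let $x$ have independent coordinates, each a sign or standard normal, and let $R$ be a polynomial of degree at most 6. Then*

$$|\mathbb E\{R(x)e^{\mathrm itS(x)}\}|\le C\|R(x)\|_2\,(1+|t|)^{-m}\qquad\text{for }|t|\le1/(200\delta).$$

**Proof:** Replacing a normal coordinate by a normalized sum of new signs preserves the form (2.4), as well as $v$ and $\beta$, and does not increase $\sum_kI_k^{3/2}$. By the central limit theorem and uniform integrability, it is therefore enough to treat signs. We may also assume that $t\ge1$.

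We first show that $\sum_k\sin^2(tg_k)$ is rarely small. Let $H:=\{k:I_k^{1/2}\le100\delta\}$. Then $\sum_{k\notin H}I_k\le1/100$, so $\sum_{k\in H}I_k\ge1/100$. Moreover, $t^2I_k\le1/4$ for $k\in H$. Put

$$f(y):=y^2-t^2y^4/3,\qquad Y:=\sum_{k\in H}f(g_k(x)).$$

Then $\sum_k\sin^2(tg_k)\ge t^2Y$, and $\mathbb EY\ge\sum_{k\in H}I_k(1-t^2I_k)\ge1/200$.

Reversing $x_l$ changes $g_k$ by $-4x_lB_{kl}$. It thus changes $Y$ by $-4x_l\sum_{k\in H}B_{kl}f'(g_k)$, plus a remainder bounded by

$$C\sum_{k\in H}B_{kl}^2(1+t^2g_k^2+t^2B_{kl}^2).$$

This remainder has $L_2$ norm at most $C\sum_kB_{kl}^2$. Also, $\mathbb Ef'(g_k)^2\le CI_k$ for $k\in H$, and $\sum_kB_{kl}^2\le\beta^2$. The Poincaré inequality on the cube now gives

$$\mathrm{Var}\,Y\le C\beta^2\sum_{k\in H}\mathbb Ef'(g_k)^2+C\sum_l\Big(\sum_kB_{kl}^2\Big)^2\le C\beta^2.$$

Since $Y$ has degree at most 4, hypercontractivity and Markov's inequality yield

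$$\mathbb P[Y<1/400]\le C\beta^{2mp}\le Ct^{-2m}.\tag{2.7}$$

Next, form a set $A$ by including each index independently with probability $\varrho:=t^{-3/2}$, independently of $x$. Then $\mathbb E\sum_{k,l\in A}B_{kl}^2\le\varrho^2$. Since $1-e^{-y/2}\ge y/3$ on $[0,1]$, we also have, by (2.7),

$$\mathbb E\exp\Big\{-\frac12\sum_{k\in A}\sin^2(tg_k)\Big\}\le\mathbb E\exp\Big\{-\frac\varrho3\sum_k\sin^2(tg_k)\Big\}\le e^{-\sqrt t/1200}+Ct^{-2m}.$$

By Markov's inequality, we can fix a non-random $A$ for which both

$$\sum_{k,l\in A}B_{kl}^2\le3\varrho^2\qquad\text{and}\qquad\mathbb E\exp\Big\{-\frac12\sum_{k\in A}\sin^2(tg_k)\Big\}\le Ct^{-2m}.\tag{2.8}$$

Obtain $x'$ from $x$ by resampling the coordinates in $A$. Then $x'$ has the law of $x$, and

$$S(x')=S(x)+\sum_{k\in A}(x'_k-x_k)g_k(x)+U,\qquad U:=\langle x'-x,B(x'-x)\rangle,$$

where $\|tU\|_2\le Ct^{-1/2}$. In $\mathbb E\{R(x')e^{\mathrm itS(x')}\}$, replace $e^{\mathrm itU}$ by $\sum_{j<2m}(\mathrm itU)^j/j!$. By hypercontractivity, the error is at most $C\|R\|_2t^{-m}$. The polynomial

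$$P:=R(x')\sum_{j<2m}(\mathrm itU)^j/j!$$

has degree at most $d:=4m+6$, and satisfies $\|P\|_2\le C\|R\|_2$.

Given $x$, the remaining exponential is a constant of modulus 1 multiplied by

$$\prod_{k\in A}\{\cos(tg_k)+\mathrm ix'_k\sin(tg_k)\}.$$

Expand this product in the orthonormal monomials of $(x'_k)_{k\in A}$. The squared moduli of the coefficients of degree at most $d$ sum to at most

$$2^d\prod_{k\in A}\{\cos^2(tg_k)+\tfrac12\sin^2(tg_k)\}\le2^d\exp\Big\{-\frac12\sum_{k\in A}\sin^2(tg_k)\Big\}.$$

The monomials of higher degree are orthogonal to $P$. The Cauchy–Schwarz inequality and (2.8) therefore bound the remaining expectation by $C\|P\|_2t^{-m}$. ∎

We can now carry out the extrapolation. Given $p\ge1$, fix distinct $\rho_1,\dots,\rho_{3p}\in(0,1/2]$. By Lagrange interpolation, there are real numbers $\nu_j$ such that

$$\sum_j\nu_jf(\rho_j)=f(1)\qquad\text{for all polynomials $f$ of degree less than }3p.\tag{2.9}$$

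These choices depend only on $p$. Put $s_j:=s(1-\rho_j^2)^{1/2}$, so that $s_j^2\ge3/80$, and let $Z_0$ be standard normal and independent of everything else.

**Lemma 2.3:** *For every $S$ of the form (2.4),*

$$\sup_z\Big|\mathbb P[S(\epsilon)\le z]-\sum_{j=1}^{3p}\nu_j\,\mathbb P[\rho_jS(\epsilon)+s_jZ_0\le z]\Big|\le C(\ell+\eta^p).$$

**Proof:** The left-hand side is bounded by a constant, so we may assume that $\eta\le1/100$ and $\ell\le\psi(50^{-1/2})$. Then $1/25\le v\le2$, $\max_kI_k\le1/50$ and $\sum_kI_k^{3/2}\le2\ell$. Put $\delta:=2\ell+\eta^p$ and $T:=1/(200\delta)$.

Repeat the replacement argument of Lemma 2.1(i), now writing the remainder at step $k$ as

$$\frac{(\mathrm it)^3}2\int_0^1(1-y)^2\,\mathbb E\{(x_kg_k)^3e^{\mathrm it(S_0+yx_kg_k)}\}\,dy .$$

The polynomial $S_0+yx_kg_k$ arises from $S$ by multiplying $x_k$ by $y$. This does not increase $\beta$ or any $I_l$, and it leaves a variance between $v-I_k$ and $v$. Lemma 2.2 thus applies, with $R=(x_kg_k)^3$ and $\|R\|_2\le CI_k^{3/2}$. Summing over $k$,

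$$|\phi(t)-\phi^*(t)|\le C\ell\,|t|^3(1+|t|)^{-4},\qquad|t|\le T.\tag{2.10}$$

Let $F_1(z)$ be the sum over $j$ in the statement. It has a bounded derivative, and $\hat F_1(t)=\sum_j\nu_j\phi(\rho_jt)e^{-s_j^2t^2/2}$. Define $\hat F_1^*$ in the same way, with $\phi^*$ in place of $\phi$. By Lemma 2.1(i),

$$|\hat F_1(t)-\hat F_1^*(t)|\le C\ell\,(t^2+|t|^3)e^{-3t^2/160}.\tag{2.11}$$

Finally, applying (2.9) to $\rho\mapsto\chi_{3p}(\rho t)$ gives

$$\phi^*(t)-\hat F_1^*(t)=e^{-s^2t^2/2}\Big\{(\chi-\chi_{3p})(t)-\sum_j\nu_j(\chi-\chi_{3p})(\rho_jt)\Big\}.$$

Since $T\le\eta^{-p}$, Lemma 2.1(iii) bounds the integral of the modulus of this expression against $dt/|t|$ over $[-T,T]$ by $C\eta^p$; in the $j$th term, substitute $t'=\rho_jt$ and use $\rho_j\le1$. The lemma now follows from (2.3), (2.10) and (2.11). ∎

## 3. General arrays

Call a polynomial $q(x)=\langle c,x\rangle+\langle x,Kx\rangle$ on $\mathbb R^{n\times n}$ *admissible* if $c$ and $K$ satisfy (A). Let $\Pi$ be the matrix with entries $\mathbf 1\{\pi(i)=l\}$, and let $G$ be independent of $\pi$, with independent $N(0,1/n)$ entries. In the notation of (1.3), $q(\Pi)=V+\Delta$. Put

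$$\tau(q)^2:=\mathbb Eq(G)^2=\frac{|c|^2}n+\frac{2|K|^2}{n^2},\qquad L(q):=\sum_i\mathbb E\{\psi(V_i)+\psi(\Delta_i)\}.$$

The admissible polynomials form a vector space, on which $\tau$ is a norm and $L$ is convex. Permuting the rows of the argument $x$ preserves admissibility, $\tau(q)$, $L(q)$ and $\|K\|$. We write $x^{(ij)}$ for $x$ with rows $i$ and $j$ exchanged.

Hoeffding's (1951) variance formula gives

$$\mathbb EV^2=\frac{|c|^2}{n-1},\qquad \mathbb E\{\Delta_i^2\mid\pi(i)=l\}=\frac1{n-2}\sum_{j,m}K(i,j;l,m)^2.\tag{3.1}$$

By (A), $\mathbb E\{\Delta\mid\pi(i)\}=0$ for each $i$, so $\mathbb EV\Delta=0$. Let $K^\dagger(i,j;l,m):=K(i,j;m,l)$, an array that also satisfies (A). Classifying the terms of $\Delta^2$ according as they have two, one or no indices in common, and using (A), we find that

$$\mathbb E\Delta^2=\frac{2|K|^2}{(n)_2}+\frac{4|K|^2}{(n)_3}+\frac{2|K|^2+2\langle K,K^\dagger\rangle}{(n)_4},$$

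where $(n)_k$ is the falling factorial. Consequently,

$$\frac{2|K|^2}{n^2}\le\mathbb E\Delta^2\le\Big(1+\frac Cn\Big)\frac{2|K|^2}{n^2},\qquad \tau(q)^2\le\mathbb Eq(\Pi)^2\le\Big(1+\frac Cn\Big)\tau(q)^2.\tag{3.2}$$

**Lemma 3.1:** *For any admissible $q$, with $\tau=\tau(q)$,*

$$|\mathbb Ee^{\mathrm iq(\Pi)}-\mathbb Ee^{\mathrm iq(G)}|\le C\mathcal E,\qquad\text{where }\ \mathcal E:=L(q)+n^{-1/2}(\tau+\tau^2).\tag{3.3}$$

*Moreover, for both $x=\Pi$ and $x=G$,*

$$n^{-1}\sum\nolimits'_{i,j}\mathbb E\psi\big(q(x)-q(x^{(ij)})\big)\le C\mathcal E.\tag{3.4}$$

**Proof:** For $0\le y\le1$, set

$$x:=y\Pi+(1-y^2)^{1/2}G,\qquad \zeta:=e^{\mathrm iq(x)},\qquad g:=c+2Kx,\qquad h_i:=g_{i\pi(i)},\qquad H:=\sum_ih_i.$$

The matrix $g$ has zero row and column sums, and $g_{il}$ does not depend on $x_{il}$. Gaussian integration by parts gives, for $0<y<1$,

$$\frac d{dy}\mathbb E\zeta=\mathrm i\,\mathbb E\{\zeta H\}+\frac yn\,\mathbb E\{\zeta|g|^2\}.\tag{3.5}$$

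For $i\ne j$, abbreviate $l:=\pi(i)$ and $m:=\pi(j)$. Let $x'$ be obtained from $x$ by replacing $\Pi$ with $\Pi^{(ij)}$, keeping $G$ fixed. Put

$$D:=q(x)-q(x'),\qquad \zeta':=\zeta e^{-\mathrm iD},\qquad h_i':=(c+2Kx')_{il},\qquad \vartheta:=|K(i,j;l,m)|+|K(i,j;m,l)|.$$

Direct calculation from (A) shows that

$$h_i'=h_i-2yK(i,j;l,m),\qquad |D-y(h_i+h_j-g_{im}-g_{jl})|\le2\vartheta.\tag{3.6}$$

Write $\mathcal A[\,\cdot\,]:=n^{-1}\sum'_{i,j}\mathbb E[\,\cdot\,]$. Exchanging $\pi(i)$ and $\pi(j)$ preserves the law of $\pi$, and carries $(\zeta,g_{im})$ to $(\zeta',h_i')$. Hence, for $f(t)=t$ and for $f(t)=t^2$,

$$\mathbb E\Big\{\zeta\sum_if(h_i)\Big\}-\frac1n\mathbb E\Big\{\zeta\sum_{i,k}f(g_{ik})\Big\}=\mathcal A[\zeta f(h_i)-\zeta f(g_{im})]=\mathcal A[\zeta f(h_i)-\zeta'f(h_i')].\tag{3.7}$$

We next collect some estimates. We have $h_i=V_i+2y\Delta_i+2(1-y^2)^{1/2}(KG)_{il}$. Given $\pi$, the variable $(KG)_{il}$ is centred normal, and by (3.1) its variance is at most $\mathbb E\{\Delta_i^2\mid\pi(i)=l\}$. Thus (2.1) and (2.2) give

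$$\mathcal A[\psi(h_i)]\le CL(q),\qquad \mathcal A[h_i^2]\le C\tau^2.$$

Also $\mathcal A[\vartheta^2]\le C\tau^2/n$, and so $\mathcal A[|h_i|\vartheta]\le C\tau^2n^{-1/2}$. Since $g_{im}$ has the law of $h_i'$, and symmetrically for $g_{jl}$, it follows from (3.6) that

$$\mathcal A[\psi(D)]\le C\mathcal E.\tag{3.8}$$

Finally, $H=V+2y\Delta+2(1-y^2)^{1/2}\langle K\Pi,G\rangle$, and $\mathbb E|K\Pi|^2=|K|^2/(n-1)$ by Hoeffding's formula. So $\mathbb EH^2\le C\tau^2$.

Taking $f(t)=t$ in (3.7) gives

$$\mathbb E\{\zeta H\}=\mathcal A[\zeta h_i(1-e^{-\mathrm iD})]+2y\,\mathcal A[\zeta'K(i,j;l,m)].$$

The last average equals $n^{-1}\mathbb E\{\zeta\langle\Pi,K^\dagger\Pi\rangle\}$, which is $O(\tau/n)$ by (3.2). In the first, we can replace $1-e^{-\mathrm iD}$ by $\mathrm iD$ with error $O(\mathcal E)$, because $|h_i|\min(|D|,D^2)\le2\psi(h_i)+2\psi(D)$. The zero row and column sums of $g$ imply that

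$$\sum_{j:j\ne i}(h_i+h_j-g_{i\pi(j)}-g_{j\pi(i)})=nh_i+H.$$

Together with (3.6) and the estimates above, this yields

$$\mathbb E\{\zeta H\}=\mathrm iy\,\mathbb E\Big\{\zeta\sum_ih_i^2\Big\}+\frac{\mathrm iy}n\mathbb E\{\zeta H^2\}+O(\mathcal E)=\mathrm iy\,\mathbb E\Big\{\zeta\sum_ih_i^2\Big\}+O(\mathcal E).$$

Taking $f(t)=t^2$ in (3.7) gives

$$\Big|\mathbb E\Big\{\zeta\sum_ih_i^2\Big\}-\frac1n\mathbb E\{\zeta|g|^2\}\Big|\le\mathcal A\big[h_i^2\min(2,|D|)+4|h_i|\vartheta+4\vartheta^2\big]\le C\mathcal E.$$

The two terms in (3.5) therefore cancel up to $O(\mathcal E)$, and integrating over $y$ proves (3.3).

For $\Pi$, (3.4) is (3.8) with $y=1$. The polynomial $x\mapsto q(x)-q(x^{(ij)})$ is admissible, so by (3.2) its $L_2$ norm at $G$ is at most its $L_2$ norm at $\Pi$. Thus (3.4) for $G$ follows from (2.2) and (2.1). ∎

From now on, $q$ is the admissible polynomial with arrays $c/\tau$ and $K/\tau$, taken from (1.3). Then $\tau(q)=1$, $L(q)=L$ and $q(\Pi)=W$, and $q(G)$ has the law of $Q$. By (3.1), the second moments of the $2n$ variables $V_i/\tau$ and $\Delta_i/\tau$ sum to a number in $[1/2,1]$. Hence Jensen's inequality gives

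$$C^{-1}n^{-1/2}\le L\le1.\tag{3.9}$$

Choose $N:=\lfloor n/2\rfloor$ disjoint pairs $\{i_k,j_k\}$ of row indices. For $\epsilon\in\{-1,1\}^N$, let $x^\epsilon$ be $x$ with rows $i_k$ and $j_k$ exchanged for each $k$ such that $\epsilon_k=-1$. Let $\mathbb E_\epsilon$ denote the average over $\epsilon$. Since $x^\epsilon$ is affine in $\epsilon$, we can write

$$q(x^\epsilon)=\bar q(x)+S_x(\epsilon),\qquad \bar q(x):=\mathbb E_\epsilon q(x^\epsilon),\tag{3.10}$$

where $S_x$ has the form (2.4), with coefficients that are polynomials of degree at most 2 in $x$. The polynomial $\bar q$ is admissible, with $\tau(\bar q)\le1$ and $L(\bar q)\le L$, and $\bar q(x^\epsilon)=\bar q(x)$. For $x=\Pi$ and for $x=G$, the matrix $x^\epsilon$ has the law of $x$.

We write $v(x)$, $\ell(x)$, $\phi_x$ and so on for the quantities of Section 2 that belong to $S_x$. As reference variance we take

$$s^2:=\mathbb Ev(G)=1-\mathbb E\bar q(G)^2\le1 .$$

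**Lemma 3.2:** *The pairs can be chosen so that $s^2\ge1/20$ and $\mathbb E\ell(\Pi)+\mathbb E\ell(G)\le CL$.*

**Proof:** Put $D_{ij}(x):=q(x)-q(x^{(ij)})$, so that $I_k(x)=\frac14\mathbb E_\epsilon D_{i_kj_k}(x^\epsilon)^2$. For $x\in\{\Pi,G\}$, it follows from (2.1) and from $v\ge\frac12\sum_kI_k$ that

$$\mathbb E\ell(x)\le\sum_k\mathbb E\psi(D_{i_kj_k}(x)),\qquad s^2\ge\frac18\sum_k\mathbb ED_{i_kj_k}(G)^2.$$

Now choose the pairs uniformly at random. By (3.4) and (3.9), $\mathbb E\ell(\Pi)+\mathbb E\ell(G)$ has average at most $CL$.

Write $c_i:=c(i,\cdot)$ and $K_{ik}:=K(i,k;\cdot,\cdot)$. By (A),

$$\sum\nolimits'_{i,j}|c_i-c_j|^2=2n|c|^2,\qquad \sum\nolimits'_{i,j}\sum_{k\ne i,j}|K_{ik}-K_{jk}|^2=2(n-1)|K|^2.$$

The differences here are, up to the factor $1/\tau$, blocks of the arrays of $D_{ij}$. Hence $\sum'_{i,j}\mathbb ED_{ij}(G)^2\ge2(n-1)$, and $s^2$ has average at least $N/(4n)\ge1/10$. As $s^2\le1$, the probability that $s^2\ge1/20$ is at least $1/20$. Markov's inequality completes the proof. ∎

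Fix such a choice of pairs. We need high moments of $\eta(\Pi)$, although $L$ controls only truncated moments of the summands. We obtain them first for $G$, and then transfer them by means of Lemma 3.1.

**Lemma 3.3:** *For every integer $r\ge2$,*

$$\mathbb E\eta(G)^{24r}+\mathbb E\eta(\Pi)^{24r}\le C(L+\lambda^r).$$

**Proof:** With both $G$ and $\epsilon$ random, $S_G(\epsilon)$ has the law of $(q-\bar q)(G)$. As a function of $\sqrt n\,G$, this is of the form (2.4), with variance $s^2$ and a matrix of norm at most $2\lambda$. The bound on its fourth cumulant gives

$$\mathbb ES_G(\epsilon)^4\le3s^4+C\lambda^2.$$

On the other hand, for any $S$ of the form (2.4), replacing the $k$th sign by a normal variable increases the fourth moment by $2\mathbb Eg_k^4\le6I_k^2$. The formula for the fourth cumulant of $S(Z)$ thus implies that

$$\mathbb E_\epsilon S(\epsilon)^4\ge3v^2+48\,\mathrm{tr}B^4-6\sum_kI_k^2 .$$

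Apply this to $S_G$ and take expectations. With $\Theta:=\mathrm{tr}B(G)^4+(v(G)-s^2)^2$, the two inequalities give

$$\mathbb E\Theta\le C\lambda^2+C\sum_k\mathbb EI_k(G)^2.$$

Each $I_k(G)$ is a non-negative polynomial of degree at most 4, with mean at most 1. So hypercontractivity and (2.1) give

$$\mathbb EI_k(G)^2\le C\{\mathbb EI_k(G)\}^2\le C\,\mathbb E\psi(I_k(G)^{1/2}).$$

Hence $\mathbb E\Theta\le C(\lambda^2+L)$, by Lemma 3.2. Now $\Theta$ is a non-negative polynomial of degree at most 8 in $G$, and $\eta(G)\le2\Theta^{1/4}$. Therefore

$$\mathbb E\eta(G)^{2r}\le C\,\mathbb E\Theta^{r/2}\le C(\lambda^2+L)^{r/2}\le C(\lambda^r+L).\tag{3.11}$$

Since $\eta\le1$, this proves the bound for $G$.

To transfer it, define

$$\Omega(x):=\sum_{t=1,2}|\phi_x(t)-e^{-s^2t^2/2}|^{6r}.$$

As $\eta$ and $\Omega$ are bounded, parts (i) and (ii) of Lemma 2.1 show that, for all $x$,

$$\eta(x)^{24r}\le C\{\Omega(x)+\ell(x)\},\qquad \Omega(x)\le C\{\eta(x)^{2r}+\ell(x)\}.\tag{3.12}$$

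Expanding the powers, $\Omega(x)$ is a linear combination, with bounded coefficients, of boundedly many products $\prod_{j=1}^J\phi_x(t_j)$, where $J\le6r$ and $|t_j|\le2$. Each product is the average, over independent sign vectors $\epsilon^1,\dots,\epsilon^J$, of

$$\exp\Big\{\mathrm i\sum_{j=1}^Jt_j\big(q(x^{\epsilon^j})-\bar q(x)\big)\Big\}.$$

For fixed sign vectors, the sum in the exponent is an admissible polynomial $q'$ in $x$, with $\tau(q')\le C$ and $L(q')\le CL$. So (3.3) and (3.9) give $|\mathbb E\Omega(\Pi)-\mathbb E\Omega(G)|\le CL$. Combining this with (3.11), (3.12) and Lemma 3.2 proves the bound for $\Pi$. ∎

**Theorem 3.4:** *Let $n\ge4$, and let $X$ be any non-constant statistic of the form (1.2). For every integer $r\ge1$, there is a constant $C_r$, depending only on $r$, such that*

$$\sup_z|\mathbb P[W\le z]-\mathbb P[Q\le z]|\le C_r(L+\lambda^r),$$

*where $Q$, $L$ and $\lambda$ are as in (1.5).*

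**Proof:** Since $\lambda\le1$, we may take $r\ge2$. Let $x$ be $\Pi$ or $G$. Conditionally on $x$, apply Lemma 2.3 to $S_x$, with $p=24r$, at the point $z-\bar q(x)$. By (3.10),

$$\bar q(x)+\rho_jS_x(\epsilon)=q_j(x^\epsilon),\qquad\text{where }\ q_j:=(1-\rho_j)\bar q+\rho_jq.$$

Take expectations, and recall that $x^\epsilon$ has the law of $x$. Lemmas 3.2 and 3.3 then give

$$\sup_z\Big|\mathbb P[q(x)\le z]-\sum_j\nu_j\,\mathbb P[q_j(x)+s_jZ_0\le z]\Big|\le C(L+\lambda^r).\tag{3.13}$$

The numbers $\nu_j$, $\rho_j$ and $s_j$ are the same for $\Pi$ as for $G$.

Each $q_j$ is admissible, with $\tau(q_j)\le1$ and $L(q_j)\le L$. Apply (3.3) to $tq_j$, and use (2.1) and (3.9). Fourier inversion then gives

$$d_K\big(q_j(\Pi)+s_jZ_0,\ q_j(G)+s_jZ_0\big)\le CL\int_{-\infty}^\infty(1+t^2)e^{-s_j^2t^2/2}\,dt\le CL.$$

The theorem follows on comparing the two cases of (3.13). ∎

To make the approximation explicit, define numbers $e_j$ and functions $\Phi_r$ by

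$$\exp\Big\{\sum_{j\ge3}\frac{\kappa_jy^j}{j!}\Big\}=\sum_{j\ge0}e_jy^j,\qquad \Phi_r(z):=\Phi(z)+\sum_{j=3}^{3r-1}(-1)^je_j\Phi^{(j)}(z).$$

**Theorem 3.5:** *Under the assumptions of Theorem 3.4, with $C$ universal,*

(a) $\sup_z|\mathbb P[W\le z]-\Phi_r(z)|\le C_r(L+\lambda^r)$ *for every* $r\ge1$;

(b) $\sup_z|\mathbb P[W\le z]-\Phi(z)+\frac16\kappa_3\Phi'''(z)|\le C(L+\kappa_4)$;

(c) $d_K(W,\Phi)\le C(|\kappa_3|+\kappa_4+L)$ *and* $|\kappa_3|+\kappa_4\le C\{d_K(W,\Phi)+L\}$;

(d) *if $\sigma>0$, then (1.8) holds.*

**Proof:** For (a), apply Lemma 2.1(iii) to $Q$, with $s=v=1$ and $\eta=\lambda$. The transform of $\Phi_r$ is $\chi_{3r}(t)e^{-t^2/2}$, and the $e_j$ are bounded. So (2.3), with $T=\lambda^{-r}$, gives $\sup_z|\mathbb P[Q\le z]-\Phi_r(z)|\le C_r\lambda^r$ when $0<\lambda\le1/64$. For other $\lambda$ this bound is trivial. Now use Theorem 3.4.

From (1.6), $\kappa_4=48(\mathrm{tr}M^4+|Mu|^2)$. Hence

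$$\lambda^4\le\kappa_4\le48\lambda^2,\qquad\kappa_3^2\le C\kappa_4,\qquad|\kappa_j|\le C_j\kappa_4\quad(j\ge4),$$

the middle bound by the Cauchy–Schwarz inequality. Thus $e_3=\kappa_3/6$, $e_4=\kappa_4/24$, and $|e_j|\le C_j\kappa_4$ for $j\ge5$. Part (a) with $r=4$ now gives (b), and with it the first inequality in (c).

The functions $\Phi^{(j)}$, $3\le j\le14$, are linearly independent, so

$$\sup_z|\Phi_5(z)-\Phi(z)|\ge C^{-1}(|\kappa_3|+\kappa_4).$$

Since $\lambda^5\le\lambda\kappa_4$, part (a) with $r=5$ gives the second inequality in (c) whenever $\lambda$ is at most a small universal constant $\lambda_0$. If $\lambda>\lambda_0$, then Lemma 2.1(ii), (3.3), integration by parts and Chebyshev's inequality show that, for every $A\ge1$,

$$C^{-1}\lambda_0^4\le\sum_{t=1,2}|\mathbb Ee^{\mathrm itQ}-e^{-t^2/2}|\le C\{L+A\,d_K(W,\Phi)+A^{-1}\}.$$

Taking $A$ to be a large constant gives $d_K(W,\Phi)+L\ge C^{-1}$. This suffices, because $\kappa_3$ and $\kappa_4$ are bounded.

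For (d), note that (3.1) and (3.2) give

$$\tau^2\ge\tfrac34\sigma^2,\qquad\lambda\le|M|\le\delta_2,\qquad|\gamma|\le\delta_2,\qquad L\le C(\delta_1+\delta_2^2).$$

The claim is therefore trivial if $\delta_2>1$. Otherwise, $\tau/\sigma=1+O(n^{-1}+\delta_2^2)$, where $n^{-1}\le C\delta_1$ by Jensen's inequality. Also $\kappa_4\le48\delta_2^2$, and

$$\tfrac16\kappa_3=\langle u,Mu\rangle+\tfrac43\mathrm{tr}M^3=\gamma(\sigma/\tau)^3+O(\delta_2^3).$$

As $z\Phi'(z)$ and $z\Phi^{(4)}(z)$ are bounded, (1.8) follows from (b) by a change of scale. ∎

**Remark:** By (3.2) and (3.9), the same change of scale allows $W$ to be normalized by $(\mathrm{Var}X)^{1/2}$ in place of $\tau$ in Theorem 3.4 and in (a)–(c).

## 4. Matrix correlation statistics

We first bound $L$ directly in terms of the entries of the arrays.

**Lemma 4.1:** *For any statistic as in Theorem 3.4,*

$$L\le\frac C{\tau^3}\Big\{\frac1n\sum_{i,l}|c(i,l)|^3+\frac1{n^{5/2}}\sum_{i,l}\Big(\sum_{j,m}K(i,j;l,m)^2\Big)^{3/2}+\frac1{n^2}\sum_{i,j,l,m}|K(i,j;l,m)|^3\Big\}.$$

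**Proof:** Let $f$ be an $N\times N$ matrix with zero row and column sums. Let $T:=\sum_jf(j,\pi(j))$, where $\pi$ is for the moment a uniform permutation of $N$ objects. Choose $I$ and $J$ independently and uniformly, and obtain $\pi'$ and $T'$ by exchanging $\pi(I)$ and $\pi(J)$. Since $\mathbb E\{T-T'\mid\pi\}=2T/N$, exchangeability gives

$$\mathbb E|T|^3=\frac N4\mathbb E\{(T-T')(T|T|-T'|T'|)\}\le\frac N2\mathbb E\{(T-T')^2|T|\}\le4N\,\mathbb E\big\{\big(f(I,\pi(I))^2+f(I,\pi(J))^2\big)|T|\big\}.$$

The pair $(I,\pi(J))$ is uniform and independent of $\pi$, and $(I,\pi(I))$ is uniform and independent of $\pi'$. Using $|T|\le|T'|+|T-T'|$ in the first term, and then Hölder's inequality, we obtain the Rosenthal type bound

$$\mathbb E|T|^3\le C\Big\{(N^{-1}|f|^2)^{3/2}+N^{-1}\sum_{j,m}|f(j,m)|^3\Big\}.$$

Apply this to $\Delta_i$ given $\pi(i)=l$, with $N=n-1$, and use $\psi(y)\le|y|^3$. ∎

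Now let $a$ and $b$ be symmetric matrices. Write $A_0$ for the mean of the off-diagonal entries of $a$, and set

$$a_i^*:=\frac1{n-2}\sum_{j:j\ne i}(a_{ij}-A_0),\qquad\tilde a_{ij}:=a_{ij}-a_i^*-a_j^*-A_0\quad(i\ne j),\qquad\tilde a_{ii}:=0,$$

with the same notation for $b$. For the statistic (1.1), the decomposition (1.3) has $c=2(n-2)\,a^*\otimes b^*$ and $K=\tilde a\otimes\tilde b$ (Barbour & Eagleson 1986). Traces and norms factorize over tensor products, so Lemma 4.1 gives the following.

**Theorem 4.2:** *Let $n\ge4$, let $a$ and $b$ be symmetric, and suppose that the statistic (1.1) is not constant. Then Theorems 3.4 and 3.5 hold with*

$$\tau^2=\frac{4(n-2)^2}n|a^*|^2|b^*|^2+\frac2{n^2}|\tilde a|^2|\tilde b|^2,\qquad\lambda=\frac{\|\tilde a\|\,\|\tilde b\|}{n\tau},$$

$$\kappa_j=\frac{2^{j-1}(j-1)!}{(n\tau)^j}\Big\{\mathrm{tr}\,\tilde a^j\,\mathrm{tr}\,\tilde b^j+jn(n-2)^2\langle a^*,\tilde a^{j-2}a^*\rangle\langle b^*,\tilde b^{j-2}b^*\rangle\Big\},$$

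*and with $L$ replaced by*

$$L_3:=\frac1{\tau^3}\Big\{n^2\sum_i|a_i^*|^3\sum_l|b_l^*|^3+n^{-5/2}\sum_i|\tilde a_{i\cdot}|^3\sum_l|\tilde b_{l\cdot}|^3+n^{-2}\sum_{i,j}|\tilde a_{ij}|^3\sum_{l,m}|\tilde b_{lm}|^3\Big\},$$

*where $\tilde a_{i\cdot}$ denotes the $i$th row of $\tilde a$.*

Suppose that $a$ and $b$ are the adjacency matrices of graphs with maximal degrees $d_a$ and $d_b$, and put $d:=d_ad_b$. Then $|a_i^*|$ and $|\tilde a_{ij}-a_{ij}|$ are $O(d_a/n)$. So $\|\tilde a\|$, $|\tilde a_{i\cdot}|^2$ and $\sum_j|\tilde a_{ij}|^3$ are all $O(d_a)$, and similarly for $b$. Hence

$$\lambda\le\frac{Cd}{n\tau},\qquad L_3\le\frac1{\tau^3}\Big\{n^2\sum_i|a_i^*|^3\sum_l|b_l^*|^3+Cn^{-1/2}d^{3/2}+Cd\Big\}.\tag{4.1}$$

In the asymptotics for graphs considered by Barbour & Chen (2005), $|a^*|^2\asymp d_a^2/n$ and $|\tilde a|^2\asymp nd_a$, and likewise for $b$. Then $\tau^2\asymp d+d^2/n$, and (4.1) gives $d_K(W,\Phi)=O(n^{-1/2}+d^{-1/2})$. The Kolmogorov bounds noted in their paper are of orders $(n/d)^{1/2}$ and $n^{-1/4}+d^{-1/4}$.

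We can now verify the example of Section 1. After relabelling, we may take $b=a$. Here

$$a_i^*=\frac n{n-2}\cdot\frac{\pm\theta-\theta^2}k,\qquad|\tilde a|^2\asymp\frac{n^2}k,\qquad d\asymp\frac{n^2}{k^2}.$$

Since $k\le\theta^2\sqrt n$, we have $\tau^2\asymp\sigma^2\asymp n^3\theta^4k^{-4}$ and $\delta_2\asymp k/(\theta^2\sqrt n)$. By (4.1), $L_3=O(n^{-1/2})$ and $\lambda=O(1/(\theta^2\sqrt n))$.

If $d_i$ is the degree of vertex $i$, then, because $a^*$ is constant on clusters,

$$\langle a^*,\tilde aa^*\rangle=\sum_i(d_i+A_0+2a_i^*)(a_i^*)^2\asymp(n/k)|a^*|^2.$$

Both terms in $\kappa_3$ are non-negative, so $\kappa_3\asymp\lambda\asymp n^{2\alpha-1/2}$. Theorem 3.5(c) thus gives $d_K(W,\Phi)\asymp n^{2\alpha-1/2}$, whereas approximation by $Q$, or by $\Phi_r$ with $r\ge1/(1-4\alpha)$, has error $O(n^{-1/2})$. When $k=2$, $X$ is a function of a hypergeometric variable with variance of order $n$, and so has an atom of size at least $C^{-1}n^{-1/2}$.

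**Remark:** To see that $L$ alone does not bound $d_K(W,Q)$, take $n$ even, $y\in\{-1,1\}^n$ with $\sum_iy_i=0$, and

$$X:=n^{-1}\Big(\sum_iy_iy_{\pi(i)}\Big)^2+\theta y_{\pi(1)},\qquad0<\theta<1.$$

Let $n\to\infty$ with $\theta$ fixed. Lemma 4.1 gives $\limsup L\le C\theta^3$. The matrix $\tau M$ is within $o(1)$, in Euclidean norm, of the projection onto $y\otimes y$. The vector $\tau u$ is asymptotically orthogonal to that direction, and $|\tau u|\to\theta$. Thus $\mathbb EX+\tau Q$ converges in law to $Z_1^2+\theta Z_2$, for independent standard normal $Z_1$ and $Z_2$. This limit is less than $-\theta$ with probability at least $C^{-1}\theta^{1/2}$, whereas $X\ge-\theta$ always. Hence $\liminf d_K(W,Q)\ge C^{-1}\theta^{1/2}$.
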